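# One Count, Two Thresholds: A Short Regret Proof for Hybrid Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

HybUCB-AR (He et al., 2025) is a dueling bandit algorithm that is warm-started with possibly biased reward data. Its main guarantee consists of one instance-dependent and two instance-independent regret bounds. The existing analysis solves a quadratic inequality in several regimes and then studies an integer program separately. We derive all three bounds from a single count of how often each pair is played. The count follows by adding two confidence indices, and the two instance-independent bounds follow by thresholding it at two levels.

For each fixed instance, this proves the theorem as printed. When read uniformly over instances, the printed theorem is false: its saving terms need truncation, and its bias term must account for both orders of a pair. We give counterexamples and prove the amended uniform statement for the same algorithm and confidence parameter.

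## 1 Introduction

A dueling bandit learner selects two arms and sees only which one wins. Logged rewards can shorten its exploration, even if they come from a somewhat different environment. He et al. (2025) quantify this benefit for HybUCB-AR in their Theorem 1. Part (a) subtracts a "Saving" from the exploration cost of each pair. Part (b) gives two worst-case bounds, one of which measures offline coverage by a linear program (LP).

The LP bound has its own proof there, separate from the proof of (a). This suggests a question:

*Does one elementary estimate on the number of duels already contain the whole theorem?*

We show that it does.

**Counting by Cancellation**: Adding the indices of $(i,j)$ and $(j,i)$ cancels all empirical quantities. One use of AM–GM then gives the Saving, with no case analysis. The only probabilistic input is optimism about the best arm.

**One Threshold Inequality**: The resulting bound on the cost of a pair decreases as its gap grows. We may therefore replace every large gap by a common threshold. Two choices of threshold give the two bounds in (b).

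**A Corrected Statement**: We identify the amendments needed to make the theorem uniform over instances, and give examples in which it fails without them.

## 2 Related Work

Appendix A compares our argument step by step with that of He et al. (2025), the only earlier analysis of this theorem that we know.

**Dueling Bandits.** The idea of bounding a gap by $U_{ij}+U_{ji}-1$, where $U$ is the matrix of upper confidence indices, comes from the analysis of RUCB (Zoghi et al., 2014, proof of Theorem 2). The observation that maximizing over pairs of candidates controls the *larger* of the two gaps is due to He et al. Our Lemma 2 combines these ideas.

**Bandits with Offline Data.** Shivaswamy and Joachims (2012) obtained savings from unbiased historical data. Cheung and Lyu (2024) introduced the minimum of an online and a bias-corrected index, together with the coverage LP. He et al. adapt their LP analysis, and Zhou et al. (2025) use a similar exchange argument for combinatorial bandits. Sentenac et al. (2025) prove gap-dependent and worst-case bounds of the same shape for unbiased reward data. Li et al. (2026) obtain a truncated, linearly discounted saving for Thompson sampling.

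**Standard Tools.** Splitting gaps at a threshold is a textbook device (Lattimore and Szepesvári, 2020, Chapter 7), and He et al. use it for the first bound in (b). Our point is that it also yields the LP bound. For adaptive sample sizes we use the standard peeling, or stitching, method (see Howard et al., 2021).

## 3 Preliminaries

There are $K\ge2$ arms. Write $\sigma(x)=1/(1+e^{-x})$ and $[x]_+=\max\{x,0\}$. In each duel, arm $i$ beats arm $j$ with probability $p_{ij}=\sigma(\mu_i-\mu_j)$, independently of the past. Arm 1 is the unique best arm. Put

$$\Delta_i=p_{1i}-\tfrac12,\qquad D_{ij}=\max\{\Delta_i,\Delta_j\},\qquad \Delta_{\max}=\max_i\Delta_i.$$

Playing $(i,j)$ costs $(\Delta_i+\Delta_j)/2$, and $\mathrm{Reg}(T)$ is the expected total cost of $T$ rounds.

Before play begins, the learner receives $N_i$ rewards from each arm $i$. All these rewards are independent and 1-sub-Gaussian. Those of arm $i$ have expectation $\mu_i^{\rm off}$ and sample mean $\hat\mu_i^{\rm off}$. Define

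$$p_{ij}^{\rm off}=\sigma(\mu_i^{\rm off}-\mu_j^{\rm off}),\qquad \hat p_{ij}^{\rm off}=\sigma(\hat\mu_i^{\rm off}-\hat\mu_j^{\rm off}),\qquad N_{ij}=\frac{N_iN_j}{N_i+N_j}.$$

If $N_iN_j=0$, set $N_{ij}=0$ and omit the offline terms. The learner knows bounds $V_{ij}\ge|p_{ij}^{\rm off}-p_{ij}|$, whose maximum is $V_{\max}$. The bias term and its average over the two orders are

$$\omega_{ij}=V_{ij}+p_{ij}^{\rm off}-p_{ij}\ge0,\qquad \bar\omega_{ij}=\frac{\omega_{ij}+\omega_{ji}}2=\frac{V_{ij}+V_{ji}}2.$$

Let $\mathcal P$ be the set of pairs $i\le j$ other than $(1,1)$, and let $P=|\mathcal P|\le K^2$.

The proof of Theorem 1 uses two classical facts.

* **Hoeffding's lemma.** If $Y\in[0,1]$, then $\mathbb E e^{\lambda(\mathbb EY-Y)}\le e^{\lambda^2/8}$ for all real $\lambda$.
* **Ville's inequality.** If $(M_n)$ is a nonnegative supermartingale and $x>0$, then $\Pr(\sup_nM_n\ge x)\le\mathbb EM_0/x$.

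## 4 Dueling Bandits with Offline Rewards

### 4.1 Algorithm

Set $\delta_t=1/(2K(K+1)t^2)$ and $L_t=\log(1/\delta_t)$. At round $t$, consider a pair with $n$ recorded comparisons and empirical winning frequency $\hat p_{ij}$. With $N=N_{ij}$ and $v=n+N$, its indices are

$$\mathrm{UCB}_{ij}=\hat p_{ij}+2\sqrt{\frac{L_t}{2n}},\qquad 
\mathrm{UCB}^{\rm hyb}_{ij}=\frac{n\hat p_{ij}+N(\hat p_{ij}^{\rm off}+V_{ij})}{v}+\sqrt{\frac{L_t}{2v}}.\tag{1}$$

An index with a zero denominator is $+\infty$. HybUCB-AR forms

$$U_{ij}=\min\{\mathrm{UCB}_{ij},\mathrm{UCB}_{ij}^{\rm hyb}\},\qquad \mathcal C_t=\{i:U_{ij}\ge\tfrac12\text{ for all }j\}.$$

It plays a pair maximizing $U_{ij}$ over $\mathcal C_t\times\mathcal C_t$, or over all pairs if $\mathcal C_t$ is empty. Ties are broken arbitrarily.

Each outcome is recorded from both sides, so $\hat p_{ij}+\hat p_{ji}=1$. In particular, $\hat p_{ii}=\frac12$ and $U_{ii}\ge\frac12$.

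### 4.2 Theoretical Results

Let $\tau_*>0$ be the value of the coverage LP

$$\max\Big\{\tau:\ \tau\le N_{ij}+t_{ij}\ \text{ and }\ t_{ij}\ge0\ \text{ for all }i\le j,\quad \sum_{i\le j}t_{ij}=T\Big\}.\tag{2}$$

**Theorem 1.** *Let $B=8L_T+1$ and*

$$\mathrm{Saving}_{ij}=N_{ij}\,\frac{[D_{ij}-4\bar\omega_{ij}]_+}{D_{ij}}.$$

*There is an absolute constant $c_0$ such that HybUCB-AR obeys the following bounds on every instance and for every $T\ge1$.*

*(a) Instance-dependent bound:*

$$\mathrm{Reg}(T)\le c_0\Delta_{\max}+\sum_{\mathcal P}\frac{\Delta_i+\Delta_j}{2}\left[\frac{B}{D_{ij}^2}-\mathrm{Saving}_{ij}\right]_+.$$

*(b) Instance-independent bounds:*

$$\mathrm{Reg}(T)\le c_0\Delta_{\max}+2\sqrt{PBT}-\sum_{\mathcal P}\min\Big\{D_{ij}\,\mathrm{Saving}_{ij},\ \sqrt{BT/P}\Big\},\tag{3}$$

$$\mathrm{Reg}(T)\le c_0\Delta_{\max}+\Big(2\sqrt{B/\tau_*}+4V_{\max}\Big)T.\tag{4}$$

Appendix B contains the entire proof. Note that $B=O(\log T)$ for $T\ge K$. He et al. suppress $\log K$ in the same way.

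**Remark 1** (Relation to the printed theorem). For a fixed instance and $T\to\infty$, the savings are constants, and Theorem 1 gives the printed bounds verbatim. The savings matter when the bounds are uniform in the offline sample sizes. Under that reading the printed statement is false, and ours differs from it in three places.

1. *Positive parts.* Without them, the bound in (a) can be negative. Both the positive parts and an additive $O(\Delta_{\max})$ term already appear in Eq. (32) of He et al.
2. *The cap in (3).* The printed bound can again be negative, even with the cap used in their Appendix C.7.1. That appendix weights the Saving by $(\Delta_i+\Delta_j)/2$, and our weight $D_{ij}$ is at least as large. The unweighted form in their main text also holds with our cap if the leading 2 becomes 3, since the capped terms sum to at most $\sqrt{PBT}$.
3. *The bias term.* The printed Saving has $\omega_{ij}$ where ours has $\bar\omega_{ij}$. Ours is at least as large when $\omega_{ij}\ge\omega_{ji}$, and can be smaller otherwise. Neither $\omega_{ij}$ nor $\omega_{ji}$ alone gives a true bound in general.

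Appendix C.1 supplies the counterexamples.

**Remark 2** (Refinements). For pairs containing the best arm, a favorable direction of shift does help: $4\bar\omega_{1j}$ can be lowered to $2\omega_{j1}$. The additive term in (4) can also be removed at the cost of a constant factor, so the LP bound holds uniformly as printed. Both facts are proved in Appendix C.2.

## 5 Conclusion

The regret guarantees of HybUCB-AR rest on one count of duels, which requires only optimism about the best arm. The passage from this count to the LP bound uses nothing specific to duels. It therefore applies to any warm-started algorithm whose play counts have the same form.

## A Comparison with He et al. (2025)

| Step | He et al. | This paper |
|---|---|---|
| Concentration | Two-sided bounds for all pairs, through a lemma on Lipschitz maps (Lemmas 1, 3, 10) | One-sided bounds for the pairs $(1,j)$ |
| Selection rule | Contradiction through the true probabilities $p_{ij}$ (Lemma 4) | Add two indices |
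| Saving | Solve a quadratic, distinguish three regimes, then relax a square root (Lemma 5, Section C.5) | AM–GM |
| LP bound | Integer program, two exchange arguments, and a sum of radii (Lemma 7, Section C.7.2) | A second choice of threshold |

Our concentration step also closes two gaps. The earlier argument treats $\hat p_{ij}^{\rm off}$ as unbiased, although $\sigma$ is nonlinear. It also applies a fixed-sample tail bound at an adaptively chosen sample size. Lemma 1 needs neither step.

## B Proof of Theorem 1

### B.1 Good Rounds

Call round $t$ *good* if, for every $j\ne1$,

$$\mathrm{UCB}_{1j}\ge p_{1j}\qquad\text{and}\qquad \mathrm{UCB}_{1j}^{\rm hyb}\ge p_{1j}+\frac Nv\,\omega_{1j}.\tag{5}$$

Here $N$ and $v$ refer to the pair $(1,j)$, and an infinite index satisfies its condition automatically. In a good round, $U_{1j}\ge\frac12+\Delta_j$ for all $j$, including $j=1$.

**Lemma 1.** *The expected number of rounds that are not good is at most*
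$$c_0:=4\sum_{t\ge1}(2+\log t)\,t^{-16/9}<\infty.$$

*Proof.* Fix $t$ and $j\ne1$, and put $N=N_{1j}$. Draw in advance the outcomes $Y_1,Y_2,\dots$ of the successive duels of arm 1 against arm $j$. They are i.i.d. Bernoulli$(p_{1j})$ and independent of the offline data. Set

$$S_n=N(p_{1j}^{\rm off}-\hat p_{1j}^{\rm off})+\sum_{k=1}^n(p_{1j}-Y_k).$$

By (1), failure of the second condition in (5) implies

$$S_n>\sqrt{L_t(n+N)/2}\quad\text{for some }0\le n<t.\tag{6}$$

Failure of the first condition implies the same event with $N$ replaced by $0$.

For $\lambda>0$, Hoeffding's lemma shows that $M_n=\exp(\lambda S_n-\lambda^2(n+N)/8)$ is a supermartingale. We claim that $\mathbb EM_0\le2$. This is clear if $N=0$. Otherwise the offline error

$$W=(\mu_1^{\rm off}-\mu_j^{\rm off})-(\hat\mu_1^{\rm off}-\hat\mu_j^{\rm off})$$

satisfies $\mathbb Ee^{sW}\le e^{s^2/(2N)}$. Since $\sigma$ is increasing and $\frac14$-Lipschitz, $S_0\le N[W]_+/4$. Hence $\mathbb Ee^{\lambda S_0}\le1+e^{\lambda^2N/32}$, which proves the claim.

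Either $N=0$ or $N\ge\frac12$, so the positive values of $n+N$ in (6) lie within a factor $2t$ of each other. They are therefore covered by at most $2+\log t$ intervals $[a,4a]$.

For one such interval, take $\lambda=\frac23\sqrt{8L_t/a}$. Suppose the inequality in (6) holds with $n+N\in[a,4a]$, and put $u=\frac23\sqrt{(n+N)/a}\in[\frac23,\frac43]$. Then

$$\log M_n>L_t(2u-u^2)\ge\tfrac89L_t.$$

By Ville's inequality, such an $n$ exists with probability at most $2\delta_t^{8/9}$. Now sum over the intervals, the two conditions, the arms $j$ and the rounds $t$, using $(K-1)\delta_t^{8/9}\le t^{-16/9}$. ∎

### B.2 Property of the Algorithm

**Lemma 2.** *For $(i,j)\in\mathcal P$, let $m_{ij}$ be the number of good rounds up to $T$ in which this pair is played, in either order. Then*

$$m_{ij}\le\big[B/D_{ij}^2-\mathrm{Saving}_{ij}\big]_+.$$

*Proof.* Assume $m_{ij}\ge1$ and consider the last such round. Name the arms so that the ordered pair played is $(i,j)$, and drop the subscripts on $D$, $N$ and $\bar\omega$. The pair has $n\ge m_{ij}-1$ recorded comparisons.

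The round is good, so $1\in\mathcal C_t$. Hence $i,j\in\mathcal C_t$, and both $(1,i)$ and $(1,j)$ were available. It follows that

$$U_{ij}\ge\max\{U_{1i},U_{1j}\}\ge\tfrac12+D\qquad\text{and}\qquad U_{ji}\ge\tfrac12.$$

Add these inequalities. Since $\hat p_{ij}+\hat p_{ji}=\hat p_{ij}^{\rm off}+\hat p_{ji}^{\rm off}=1$, the estimates in (1) cancel:

$$D\le U_{ij}+U_{ji}-1\le\min\left\{\sqrt{\frac{8L_T}{n}},\ \sqrt{\frac{2L_T}{v}}+\frac{2N\bar\omega}{v}\right\}.\tag{7}$$

By AM–GM, $\sqrt{2L_T/v}\le D/2+L_T/(Dv)$. The two bounds in (7) thus give

$$n\le\frac{8L_T}{D^2}\qquad\text{and}\qquad n+N\le\frac{2L_T}{D^2}+\frac{4N\bar\omega}{D}.$$

Each of these is trivial if the corresponding denominator in (7) is zero. Together they imply $n\le8L_T/D^2-\mathrm{Saving}_{ij}$. Finally, $m_{ij}\le n+1\le n+1/D^2$. ∎

### B.3 Instance-Dependent Bound

Every round costs at most $\Delta_{\max}$, and the pair $(1,1)$ costs nothing. By Lemma 1,

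$$\mathrm{Reg}(T)\le c_0\Delta_{\max}+\mathbb E\sum_{\mathcal P}\frac{\Delta_i+\Delta_j}{2}\,m_{ij}.\tag{8}$$

Substituting Lemma 2 proves (a). ∎

### B.4 Instance-Independent Bounds

Fix $\theta>0$. In (8), the pairs with $D_{ij}\le\theta$ contribute at most $\theta T$ in total. Any other pair contributes at most $D_{ij}m_{ij}$. Lemma 2 therefore gives

$$\mathrm{Reg}(T)\le c_0\Delta_{\max}+\theta T+\sum_{\mathcal P:\,D_{ij}>\theta}\Big[\frac B\theta-D_{ij}\,\mathrm{Saving}_{ij}\Big]_+.\tag{9}$$

**First threshold.** Take $\theta=\sqrt{PB/T}$ and extend the sum to all of $\mathcal P$. The identity $[x-y]_+=x-\min\{x,y\}$ gives (3).

**Second threshold.** Take $\theta=\varepsilon+4V_{\max}$, where $\varepsilon=\sqrt{B/\tau_*}$. Then $B/\theta\le\varepsilon\tau_*$, and every pair in the sum satisfies $D_{ij}\,\mathrm{Saving}_{ij}\ge\varepsilon N_{ij}$. If $(t_{ij}^*)$ attains the value of (2), the sum in (9) is at most

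$$\varepsilon\sum_{i\le j}[\tau_*-N_{ij}]_+\le\varepsilon\sum_{i\le j}t_{ij}^*=\varepsilon T.$$

This gives (4) and completes the proof of Theorem 1. ∎

## C Further Analysis of the Statement

Nothing in this appendix is used to prove Theorem 1.

### C.1 Counterexamples

In Lemma 4 of He et al., Eq. (13) uses the index of $(j,i)$ and Eq. (16) uses the index of $(i,j)$. Repeating that argument for the hybrid index produces $\omega_{ij}+\omega_{ji}$, whereas their Eq. (18) has $2\omega_{ij}$. The following examples show that the difference matters.

In both examples, $T$ is large, the offline rewards are deterministic, and $N_i=2T^2$ for every arm. Thus $N_{ij}=T^2$, and throughout the run

$$\mathrm{UCB}_{ij}^{\rm hyb}=p_{ij}^{\rm off}+V_{ij}+o(1)\quad\text{uniformly}.\tag{10}$$

**Example 1** (The printed term $\omega_{ij}$ fails). Take $K=2$, $p_{12}=\frac34$, all offline rewards zero, $V_{12}=V_{21}=\frac14$ and $V_{ii}=0$. Then $\omega_{12}=\omega_{22}=0$, so both printed savings equal $T^2$. Even with positive parts, an additive constant, and any constant in front of $\log T$, the printed part (a) asserts $O(1)$ regret.

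By (10), the two off-diagonal hybrid indices exceed $\frac58$, while the diagonal ones are below $\frac58$. Whenever the pair $\{1,2\}$ has $n\le2L_t$ comparisons, both of its online indices are at least 1, so it is played. For $t>T/2$ we have $2L_t\ge4\log T$. The pair is therefore played at least $\min\{T/2,4\log T\}$ times, at cost $\frac18$ each. Hence $\mathrm{Reg}(T)\ge\frac12\log T$.

**Truncation.** In Example 1, the pair $(2,2)$ has Saving $T^2$ under either definition of the bias term. The untruncated forms of (a) and (3) are then negative.

Appendix C.7.1 of He et al. caps the weighted Saving at $4(\Delta_i+\Delta_j)L_T/D_{ij}^2$, but this does not suffice. Take $K=2$, $\Delta_2=1/T$, no shift, $V\equiv0$ and sufficiently many offline samples. That version subtracts at least $4TL_T$ from a term of order $\sqrt{TL_T}$.

**Example 2** (The reversed term $\omega_{ji}$ also fails). Let $K=2k+1$ and $T=k^2$, and take $p_{1j}=0.6$ for all $j\ne1$. The suboptimal arms are then tied online. Give offline reward $0$ to arm 1, reward $\log3$ to the next $k$ arms, and reward $-\log3$ to the last $k$ arms.

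Call a pair *crossing* if it has one arm in each group of size $k$. Choose $V$ symmetric, equal to $0.4$ on crossing pairs, $0.35$ on pairs $\{1,j\}$ with $j\ne1$, and $0$ elsewhere. These bias bounds are valid, and $\omega_{ji}=0$ for all $2\le i\le j$. Part (a) with $\omega_{ji}$ would therefore give regret $O(k\log k)$.

The value $p_{ij}^{\rm off}+V_{ij}$ is $1.3$ for one order of each crossing pair, and lies in $[0.5,1.1]$ for all other ordered pairs. Since $n\le T\le\sqrt v$, every hybrid index is at least

$$\tfrac12-\frac n{2v}+\sqrt{\frac{L_t}{2v}}\ge\tfrac12.$$

By Hoeffding's inequality and a union bound, the probability that an online index of a crossing pair ever falls below $\frac12$ is at most $\sum_t2k^2t\,\delta_t^4\le\frac12$.

Outside this event, only crossing pairs are played. Indeed, suppose this holds before round $t\le k^2$. Then every arm is a candidate and some crossing pair is still unplayed. By (10), one order of that pair outranks every non-crossing pair. Each round thus costs $0.1$, and $\mathrm{Reg}(T)\ge k^2/20$.

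### C.2 Proofs for Remark 2

**Direction of the shift.** Suppose $\{1,j\}$ is played in a good round, with $j\ne1$. Add the second inequality in (5) to $\mathrm{UCB}_{j1}^{\rm hyb}\ge\frac12$. The term $\omega_{1j}$ cancels, leaving

$$\Delta_j\le\sqrt{2L_T/v}+N\omega_{j1}/v.$$

The rest of Lemma 2 goes through with $\omega_{j1}$ in place of $2\bar\omega_{1j}$.

**The additive term in (4).** If $\tau_*\le2T^2$, this term is absorbed by $T\sqrt{B/\tau_*}\ge1$. Otherwise $N_{ij}\ge\tau_*-T\ge\tau_*/2>T^2$ for all pairs.

The candidate set is never empty. Initially it contains an arm with the largest offline sample mean. Afterwards, the winner of a duel between distinct candidates remains a candidate. This is because a win increases both $n(\mathrm{UCB}-\frac12)$ and $v(\mathrm{UCB}^{\rm hyb}-\frac12)$, the former read as $0$ at $n=0$, and the indices of pairs not played do not decrease. A self-duel removes no arm.

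Every played arm $j\ne1$ therefore satisfies $\mathrm{UCB}_{j1}^{\rm hyb}\ge\frac12$. Since $n/v\le N_{1j}^{-1/2}$, formula (1) gives

$$\Delta_j\le\max_{i\ne1}|\hat p_{i1}^{\rm off}-p_{i1}^{\rm off}|+2V_{\max}+O\big(\sqrt{L_T/\tau_*}\big).$$

For at most $K$ centered $s$-sub-Gaussian variables, the expected maximum absolute value is at most $s\sqrt{2\log(2K)}$. Apply this to the offline errors $W$ from Lemma 1, with $s=\sqrt{2/\tau_*}$, and use that $\sigma$ is Lipschitz. Summing over rounds yields

$$\mathrm{Reg}(T)=O\Big(\big(\sqrt{L_T/\tau_*}+V_{\max}\big)T\Big).\qquad∎$$
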